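\documentclass[notitlepage,12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{A Short Proof of the Revenue Guarantee for Sort-Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hafalir, Ravi, and Sayedi introduced Sort-Cut, an auction of a divisible good
to bidders with private values and budgets. They showed that its revenue in
any refined equilibrium is at least its revenue under truthful bidding, and so
falls short of the truthful market clearing revenue by at most the largest
budget. We give a short, self-contained proof under the same assumptions. It
rests on a formula for the number of units sold that does not involve the
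ranking of the bidders. We also recover their near Pareto optimality theorem
when the partial winner has unused budget, and show that this condition cannot
be dropped.

\medskip
\textbf{Keywords:} Multi-Unit Auctions, Budget Constraints, Revenue Monotonicity
\end{abstract}

\section{Introduction}

Suppose that a search engine has one day's clicks to sell, and that each
advertiser tells it what a click is worth to her and how much she can spend.
If the search engine sets the single price that clears the market, an
advertiser may gain by hiding part of her budget, because this pushes the price
down. The seller would prefer an auction in which a lie that helps the liar
helps the seller too.\medskip

The \emph{Sort-Cut} mechanism of Hafalir, Ravi, and Sayedi (2009, 2012),
henceforth HRS, was designed for this purpose. Their main theorem says that
revenue in a refined equilibrium is at least revenue under truthful bidding.
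The refinement excludes understated budgets, and it admits an understated value
only as part of a strictly profitable overstatement of the budget. The work in
the proof lies in showing that revenue is monotone in the bids and that such a
profitable deviation does not lower it. HRS do this by following a bidder as
she moves among three roles (full winner, partial winner, and loser), with a
separate argument for each transition and each kind of deviation.\medskip

In this paper, we prove the theorem without following these transitions. Let
$D_{-i}(t)$ be the total budget of the bidders other than $i$ who announce a
value of at least $t$, and let $\varepsilon$ be the lowest price of the
mechanism. Counting the dollars spent at prices below $t$ shows that Sort-Cut
raises $c$ dollars by selling
\begin{equation*}
\int_{\varepsilon}^{\infty}\min\Big\{c,\ \sum_{i}\big(c-D_{-i}(t)\big)^{+}\Big\}\frac{dt}{t^{2}}
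\end{equation*}
units. This expression increases with $c$, and it can only fall when a budget
or a value rises. Revenue monotonicity follows at once. The same count shows
that \emph{every} strictly profitable deviation from the truth strictly raises
revenue, whatever its direction. This one statement replaces four propositions
of HRS.\footnote{Namely their Propositions 3, 4, 5, and 7. Our Proposition
\ref{monotone} replaces their Propositions 1 and 2, whose proofs make up their
appendix. Numbering and comments refer to the preprint \emph{Multi-unit Auctions
with Budget Constraints}, and our three theorems carry the same numbers as the
corresponding theorems there.}\medskip

Section 2 describes the mechanism and derives the formula. Section 3 proves the
main theorem (Theorem \ref{main}) and then turns to efficiency, where the
statement of HRS needs a correction in a boundary case. Section 4 gives the
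comparison with the market clearing price, and Section 5 concludes.

\subparagraph{Related Literature}

Dobzinski et al. (2012) show that, with private budgets, no deterministic
auction is individually rational, truthful, and Pareto optimal while making no
positive transfers. This is the reason to study weaker incentive properties.
Bhattacharya et al. (2010) prove one for the adaptive clinching auction of a
divisible good: a bidder cannot gain by understating her budget. They argue by
coupling two runs of that auction, which is a different mechanism from
Sort-Cut.\medskip

The closest work is that of HRS, and we know of no proof of their theorem other
than their own. The mechanism, the refinement, and the three theorems are
theirs. So are the short deduction of Theorem \ref{main} from the preceding
propositions, the idea of Proposition \ref{mcpm}, and the choice of deviations
near the partial winner's value in Theorem \ref{pareto}. Our contribution is
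Proposition \ref{count} and its use in Propositions \ref{monotone} and
\ref{profit}.\medskip

Our argument borrows from the theory of auctions without budgets. For a fixed
revenue $c$, one can view Sort-Cut as a Vickrey (1961) auction in which the
seller buys $c$ dollars and pays in units of the good. Then
$(c-D_{-i}(t))^{+}$ is the clinched quantity of Ausubel (2004), measured in
dollars, and the inequality in the proof of Proposition \ref{profit} is the
usual argument for truthful bidding in such an auction. Auctions that fix the
revenue and let the quantity vary are studied by Deck and Wilson (2008). We use
these ideas, but our proofs rely on no result from any of these papers.

\section{The Model and Sort-Cut}

A seller offers $m>0$ divisible units to $n$ bidders. Bidder $i$ has a true
budget $b_i^T>0$ and a true value $v_i^T$ per unit. If she receives $x$ units
and pays $p$, her utility is $v_i^Tx-p$ when $p\leq b_i^T$ and $-C$ otherwise,
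where $0<C\leq\infty$. She announces a pair $(b_i,v_i)$ with $b_i>0$. A profile
$(\mathbf{b},\mathbf{v})$ of announcements is an \emph{ex-post Nash
equilibrium} if no bidder gains by changing her own announcement.\medskip

Rank the bidders so that $v_1\geq\dots\geq v_n$, breaking ties in any way. Put
$B_i=b_1+\dots+b_i$, with $B_0=0$ and $B=B_n$. The \emph{pricing function} is
\begin{equation*}
\alpha(y)=v_i\quad\text{for }B_{i-1}<y\leq B_i,\qquad
\alpha(y)=\varepsilon\quad\text{for }y>B,
\end{equation*}
where $\varepsilon>0$ is a constant. All values are at least $\varepsilon$, and
our statements concern profiles with $B\geq m\varepsilon$. The truthful profile
is assumed to be one of them.\footnote{HRS require that $\alpha$ be
nonincreasing and that $\alpha(B)\leq B/m$, which implies both conditions. To
complete the game, let every bidder spend her announced budget at price
$\varepsilon$ if a deviation leads to $B<m\varepsilon$. We use this convention
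only in Theorem \ref{pareto}, to say that a bidder can always secure
nonnegative utility by telling the truth.} We write $z^+=\max\{z,0\}$.

\begin{definition}
Given $c\in(0,B]$, \emph{Procedure Cut} assigns to bidder $i$ the possibly empty
interval
\begin{equation*}
I_i=\big(\max\{c,B_i\},\ c+b_i\big].
\end{equation*}
Her payment $p_i$ is the length of $I_i$, and the dollar at position $y\in I_i$
buys the good at price $\alpha(y)$. Thus her payment and allocation are
\begin{equation*}
p_i=\min\{b_i,(c-B_{i-1})^+\},\qquad x_i=\int_{I_i}\frac{dy}{\alpha(y)}.
\end{equation*}
Let $X(c)=\sum_i x_i$. \emph{Sort-Cut} runs Procedure Cut at the
\emph{cut-point}, the value of $c$ for which $X(c)=m$.
\end{definition}

To match this with the description in HRS, let $j$ satisfy $B_{j-1}<c\leq B_j$
and put $s=B_j-c$. A bidder $i<j$ is a \emph{full winner}: she spends $b_i$ at
prices read from position $c$ onward. Bidder $j$ is the \emph{partial winner}:
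she has unused budget $s$, and spends $b_j-s$ at prices read from $c+s$ onward.
A bidder $i>j$ is a \emph{loser}, and her interval is empty. The payments add
up to $c$, and nobody pays a price above her announced value.\medskip

For a price $t$, define
\begin{equation*}
D(t)=\sum_{k:\,v_k\geq t}b_k,\qquad
D_{-i}(t)=\sum_{k\neq i:\,v_k\geq t}b_k,\qquad
r_i(t,c)=\big(c-D_{-i}(t)\big)^+.
\end{equation*}
So $r_i(t,c)$ is the part of $c$ that the rivals of $i$ cannot cover at price
$t$. The function $r_i$ does not depend on her own announcement. Let $q_i(t)$
be the amount that she spends in Procedure Cut at prices strictly below $t$.

\begin{proposition}
\label{count}For every $c\in(0,B]$ and $t>\varepsilon$,
\begin{equation}
q_i(t)=\min\{p_i,r_i(t,c)\}=
\begin{cases}
\min\{b_i,r_i(t,c)\} & \text{if }t\leq v_i,\\
p_i & \text{if }t>v_i,
\end{cases}
\label{q}
\end{equation}
and $\sum_i q_i(t)=\min\{c,\sum_i r_i(t,c)\}$.
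\end{proposition}

\begin{proof}
We have $\alpha(y)<t$ exactly when $y>D(t)$. Hence $q_i$ is the length of
$I_i\cap(D(t),\infty)$. If $t\leq v_i$, then $D(t)=D_{-i}(t)+b_i\geq B_i$, so
this set is $(\max\{c,D(t)\},c+b_i]$ and $q_i=\min\{b_i,r_i\}$. Since
$q_i\leq p_i\leq b_i$, this also equals $\min\{p_i,r_i\}$. If $t>v_i$, then
$D(t)=D_{-i}(t)\leq B_{i-1}$, so $q_i=p_i\leq r_i$. This proves (\ref{q}).

If $D(t)\leq c$, every interval lies to the right of $D(t)$, so $q_i=p_i$ for
all $i$. If $D(t)>c$, then $r_i\leq b_i$ when $t\leq v_i$ and $r_i=0$ when
$t>v_i$, so $q_i=r_i$ for all $i$. The minimum of $p_i$ and $r_i$ is therefore
attained on the same side for all bidders, and the sum of the minima is the
minimum of the sums.
\end{proof}

A dollar spent at price $a$ buys $1/a=\int_a^\infty dt/t^2$ units. Integrating
over $I_i$ and exchanging the order of integration gives
\begin{equation}
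x_i=\int_\varepsilon^\infty q_i(t)\,\frac{dt}{t^2}.
\label{x}
\end{equation}
Summing over the bidders, we obtain from Proposition \ref{count} that
\begin{equation}
X(c)=\int_\varepsilon^\infty
\min\Big\{c,\ \sum_i\big(c-D_{-i}(t)\big)^+\Big\}\frac{dt}{t^2}.
\label{X}
\end{equation}
We use the right side to define $X(c)$ for all $c\geq0$. The revenue of
Sort-Cut, which equals its cut-point, is denoted by
$R^S(\mathbf{b},\mathbf{v})$.

\begin{proposition}
\label{monotone}The cut-point exists, is unique, and does not depend on how
ties are broken. The revenue $R^S(\mathbf{b},\mathbf{v})$ is nondecreasing in
every budget and every value.
\end{proposition}

\begin{proof}
The minimum in (\ref{X}) is continuous and nondecreasing in $c$. It lies in
$[0,c]$, and it equals $c$ when $t$ exceeds all the announced values. So $X$ is
continuous and strictly increasing. Also $X(0)=0$, and
$X(B)=B/\varepsilon\geq m$ because every price paid at $c=B$ is $\varepsilon$.
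Thus $X(c)=m$ has a unique solution, which lies in $(0,B]$. Formula (\ref{X})
does not involve the ranking. Finally, raising budgets or values weakly raises
every $D_{-i}(t)$. This weakly lowers $X(c)$ for every $c$, and so weakly
raises the solution.
\end{proof}

\section{Truthfulness, Revenue, and Near Pareto Optimality}

\subsection{Truthfulness}

At a fixed cut-point, a bidder can do no better than to tell the truth, and a
truthful bidder weakly prefers a higher cut-point. So a lie can help her only
by raising the cut-point.

\begin{proposition}
\label{profit}Fix the announcements of all bidders but $i$. Announcing her true
type gives $i$ nonnegative utility. Any announcement that gives her strictly
higher utility than the truth also yields strictly higher revenue than the
truth.
\end{proposition}

\begin{proof}
Write $w=v_i^T$ and define
\begin{equation*}
U(c)=w\int_\varepsilon^{w}\min\{b_i^T,r_i(t,c)\}\,\frac{dt}{t^2}.
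\end{equation*}
This function is nonnegative and nondecreasing, and it does not depend on what
$i$ announces. Take any announcement, and let $c$ be the resulting revenue. If
$p_i>b_i^T$, her utility is $-C<U(c)$. Otherwise, by (\ref{x}) and
$w\int_w^\infty dt/t^2=1$, her utility is
\begin{equation*}
wx_i-p_i=w\int_\varepsilon^{w}q_i(t)\,\frac{dt}{t^2}
-w\int_{w}^{\infty}\big(p_i-q_i(t)\big)\frac{dt}{t^2}\leq U(c),
\end{equation*}
where the inequality holds because $q_i=\min\{p_i,r_i\}$ and $p_i\leq b_i^T$.
For the truthful announcement, the last expression in (\ref{q}) shows that
equality holds. Her truthful utility is therefore $U(c_0)\geq0$, where $c_0$ is
the revenue when she tells the truth. A strictly better announcement has
$U(c)>U(c_0)$, and hence $c>c_0$.
\end{proof}

\begin{proposition}
\label{under}Whatever the others announce, no announcement with
$b_i\leq b_i^T$ and $v_i\leq v_i^T$ gives bidder $i$ higher utility than her
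true type.
\end{proposition}

\begin{proof}
It does not raise revenue, by Proposition \ref{monotone}. So it is not strictly
profitable, by Proposition \ref{profit}.
\end{proof}

HRS exclude these understatements from equilibrium play, and they also restrict
the two mixed deviations. Their refinement can be stated as follows.

\begin{definition}
An ex-post Nash equilibrium is \emph{refined} if no bidder understates her
budget, and every bidder who understates her value both overstates her budget
and is strictly better off than she would be by telling the truth, given the
announcements of the others.
\end{definition}

\subsection{Revenue}

We can now prove the main theorem.\footnote{The aside that ends Example 1 of
HRS appears to contradict the theorem, but its figures are misstated. The
revenue in that example is $18+\frac{17}{9}$ at the stated announcements and
$\frac{109}{24}$ at the true types.}

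\begin{theorem}
\label{main}Every refined equilibrium $(\mathbf{b},\mathbf{v})$ of Sort-Cut
satisfies $R^S(\mathbf{b},\mathbf{v})\geq R^S(\mathbf{b}^T,\mathbf{v}^T)$.
\end{theorem}

\begin{proof}
A bidder who understates her value does strictly better than by telling the
truth, so her utility is positive. Hence $0<p_i\leq b_i^T<b_i$, which makes her
the partial winner. There is thus at most one such bidder. If there is one,
replace her announcement by her true type. This lowers revenue, by Proposition
\ref{profit}. Every announced budget and value is now at least the true one,
and Proposition \ref{monotone} completes the proof.
\end{proof}

\subsection{Near Pareto Optimality}

HRS also state that, in every ex-post Nash equilibrium, the announced value of
the partial winner separates the true values of the full winners from those of
the losers. One half of this statement needs the hypothesis $s>0$, which they
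do not make. The revenue results do not depend on this subsection.

\begin{theorem}
\label{pareto}In an ex-post Nash equilibrium of Sort-Cut, let the partial
winner $j$ have announced value $v_j$ and unused budget $s$, and let $i\neq j$.
\begin{itemize}
\item[(a)] If $v_i^T>v_j$, then $i$ is a full winner.
\item[(b)] If $v_i^T<v_j$ and $s>0$, then $i$ is a loser.
\end{itemize}
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

Part (b) can fail when $s=0$.

\begin{example}
Let $m=2$ and $\varepsilon=\frac12$, and let the true (budget, value) pairs be
$(1,2)$, $(1,3)$, $(10,1)$, and $(10,1)$. Bidder 1 announces $(1,4)$ and the
others tell the truth. Bidders 1 and 2 each buy one unit at price $1$, so
$c=2$, $j=2$, and $s=0$. Bidder 1 wins although $v_1^T<v_2$.

This profile is an equilibrium. After a deviation by any one bidder $i$, every
price paid is at most the second-highest announced value, which is at most $4$.
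The new cut-point therefore satisfies $c\leq8<10\leq D_{-i}(1)$, and (\ref{q})
gives $q_i(1)=0$. So the deviator pays at least $1$ per unit, and her utility
is at most $b_i^T(v_i^T-1)$. Every bidder already obtains this amount.
\end{example}

\section{Market Clearing Price Mechanism and Sort-Cut}

The \emph{Market Clearing Price Mechanism} sells all $m$ units at one price
$p^*$. Bidders who announce values above $p^*$ spend their budgets, those below
$p^*$ buy nothing, and those at $p^*$ buy what remains within their budgets.
Its revenue therefore satisfies $R^M(\mathbf{b},\mathbf{v})=mp^*\leq D(p^*)$.

\begin{proposition}
\label{mcpm}At any profile, $R^S>R^M-\bar b$, where $\bar b$ is the largest
announced budget of a full or partial winner of Sort-Cut.
\end{proposition}

\begin{proof}
Suppose that $R^S+\bar b\leq R^M$. Then every winner's interval ends at or
before $D(p^*)$, so every price paid in Sort-Cut is at least $p^*$. This gives
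$R^S\geq mp^*=R^M$, a contradiction.
\end{proof}

\begin{theorem}
\label{compare}Let $R^*=R^M(\mathbf{b}^T,\mathbf{v}^T)$ and
$b_{\max}=\max_i b_i^T$. Every refined equilibrium of Sort-Cut has revenue
greater than $R^*-b_{\max}$.
\end{theorem}

\begin{proof}
Combine Theorem \ref{main} with Proposition \ref{mcpm} at the truthful profile.
\end{proof}

\section{Conclusion and Discussion}

The revenue guarantee of Sort-Cut follows from two properties of Procedure Cut
at a fixed revenue target. First, higher bids let the seller meet the target
with weakly fewer units. Second, telling the truth is optimal for each bidder,
and the utility it gives is nondecreasing in the target. Both properties are
read off from the amount that a bidder spends below each price.\medskip

HRS ask about extensions to several slots, soft budgets, and several goods. The
proof above suggests looking for a fixed-revenue procedure with the same two
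properties in those settings. We leave this question open.

\section{Appendix}

\subsection{Proof of Theorem \ref{pareto}}

We first note that $R^S$ is continuous. Along a convergent sequence of
profiles, each $D_{-i}(t)$ converges to its value at the limit profile for all
but finitely many $t$. By dominated convergence in (\ref{X}), so does $X(c)$
for every $c$. The limit function is strictly increasing, so the solutions of
$X(c)=m$ converge to its solution. Below, $c$ is the equilibrium revenue, and
the indices and the sums $B_k$ refer to the equilibrium ranking.\medskip

(a) Suppose that $i$ is a loser and $v_i^T>v_j$. Choose $v'\in(v_j,v_i^T)$
different from all announced values, and let her announce $(z,v')$ with
$0<z\leq b_i$. The other budgets total at least $c\geq m\varepsilon$, so our
standing assumption still holds. If $c(z)$ is the new revenue, she pays
\begin{equation*}
p(z)=\min\big\{z,\ (c(z)-D_{-i}(v'))^+\big\}.
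\end{equation*}
This is continuous in $z$ and tends to $0$ with $z$. Proposition \ref{monotone}
gives $c(b_i)\geq c>B_{j-1}\geq D_{-i}(v')$, so $p(b_i)>0$. Hence some $z$ has
$0<p(z)\leq b_i^T$. With this $z$ she stays within her true budget and buys a
positive amount at prices at most $v'<v_i^T$. This is a profitable
deviation.\medskip

(b) Suppose that $i$ is a full winner, $v_i^T<v_j$, and $s>0$. Her equilibrium
utility is nonnegative, so $b_i\leq b_i^T$. Announcing $(b_i,v_j)$ would leave
the revenue at $c$. Indeed, the integrand in (\ref{X}) is unchanged for
$t\leq v_j$. For $t>v_j$ we have $D(t)\leq B_{j-1}<c$ both before and after the
change, so the minimum in (\ref{X}) equals $c$ in both cases.

Now let her announce $(b_i,v')$, and let $v'$ increase to $v_j$ from below. By
continuity the revenue tends to $c$. For $v'$ close to $v_j$, the bidders
ranked ahead of her have total budget $D_{-i}(v_j)\geq B_j-b_i=c+s-b_i$. Her
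payment therefore tends to
\begin{equation*}
p^0=r_i(v_j,c)\leq(b_i-s)^+<b_i.
\end{equation*}
By (\ref{q}), (\ref{x}), and dominated convergence, the number of units she
gives up tends to
\begin{equation*}
\int_\varepsilon^\infty
\Big(\min\{b_i,r_i(t,c)\}-\min\{p^0,r_i(t,c)\}\Big)\frac{dt}{t^2}
\leq\frac{b_i-p^0}{v_j}.
\end{equation*}
The inequality holds because the difference of the minima is at most $b_i-p^0$,
and vanishes for $t\leq v_j$, where $r_i(t,c)\leq p^0$. She stays within her
true budget, so the limit of her gain is at least
$(b_i-p^0)(1-v_i^T/v_j)>0$. Thus some $v'<v_j$ is a profitable deviation.
\rule{0.5em}{0.5em}

\end{document}
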